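# A Short Proof of the Equal-Weight Equivalence Between the JST and Kalman Time Scales for Identically Modeled Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yan, Kawaguchi, Yano, Hanado, and Ishizaki compared the generalized Japan Standard Time algorithm (JST-algo) with the conventional Kalman filtering algorithm (CKF-algo) for atomic clock ensembles. Suppose that both algorithms start from the same guess, and that the filter models the system noises of the clocks as uncorrelated with a common covariance and starts from a scalar covariance matrix. Their main theorem then gives the prediction error of CKF-algo, and states that the two averaged atomic times coincide, for all noise sequences, exactly when the clocks have equal weights. In this paper, we give a short and self-contained proof of this theorem, for any clock order and any sampling intervals. The corrections made by JST-algo have zero weighted mean, whereas those made by CKF-algo have zero arithmetic mean. The latter fact needs no covariance calculation, because matrices preserving the zero-sum subspace are closed under sums and products. The necessity of equal weights is read off from the first step.

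**Index Terms**—Atomic clocks, invariant subspace, Japan Standard Time, Kalman filter, time scale.

## I. Introduction

A national time scale is computed from many atomic clocks, whose deviations from ideal time are described by linear stochastic models [1]. Only differences between clocks can be measured. A time scale algorithm therefore predicts the deviation of each clock and averages the corrected readings. The error of this average is called the averaged atomic time.

The Kalman filter is a standard predictor for this purpose [2]. Its implicit ensemble mean and its diverging covariance were studied by Brown [3] and Greenhall [4]. JST-algo uses no covariance at all, and combines a free-running prediction with prescribed weights. Yan et al. [5] extended JST-algo to clocks of any order and related the two algorithms. For a filter with system noise covariance $Q\otimes I_m$ and initial covariance $pI_{nm}$, and for a common initial guess, they showed that the averaged atomic times agree if and only if the weights are equal [5, Theorem 2].

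The central step is that the Kalman gain sums to zero over the clocks. In [5], the state is decomposed into observable and unobservable parts, the covariance recursion is expanded for the first two steps, and the later steps are stated to be analogous. The closest other argument is in [6, Lemma 1 and Eq. (21)]. There, for a constant sampling interval, the same property is deduced from a factorization of the covariance, with one factor generated by an auxiliary Riccati recursion. Later work writes the filter in block form in decomposed coordinates, in order to identify the weights implicit in the stationary filter [7] and to treat mixed ensembles [8].

In this paper, we prove the whole of [5, Theorem 2], together with [5, Theorem 1], on which it depends. The equivalence is obtained with no change of coordinates, no auxiliary recursion, and no expansion of the covariance. The error formulas follow by multiplying the filter equations by constant matrices. No result of the cited papers is assumed.

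The theorems are due to Yan et al., and the subspace invariance that we use is implicit in the factorization of [6]. Our contribution is the direct argument. Its underlying principle, that a Riccati recursion inherits structure preserved by its matrix operations, is familiar; see [9, Corollary 10] for block-diagonal structure. The further results of [5] on individual clock residuals are not considered here.

**Notation** The symbols $\otimes$, $(\cdot)^{\mathsf T}$, and $(\cdot)^\dagger$ stand for the Kronecker product, the transpose, and the Moore–Penrose inverse. The identity matrix and the all-ones vector of size $m$ are $I_m$ and $\mathbf 1_m$. A vector $x\in\mathbb R^{nm}$ is split into blocks $x_1,\dots,x_n\in\mathbb R^m$. A matrix *preserves* a subspace if it maps that subspace into itself.

## II. Preliminaries

### A. State-Space Model of the Ensemble

As in [5], an ensemble of $m\ge2$ clocks of order $n$ is described, up to a horizon $T\ge1$, by

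$$
x[k+1]=F[k]x[k]+v[k],\qquad y[k]=Hx[k]+w[k], \tag{1}
$$

where $v$ is the system noise, $w$ is the observation noise, and

$$
F[k]:=A[k]\otimes I_m,\quad H:=C\otimes\overline V,\quad
C:=\begin{bmatrix}1&0&\cdots&0\end{bmatrix},\quad
\overline V:=\begin{bmatrix}I_{m-1}&-\mathbf 1_{m-1}\end{bmatrix}. \tag{2}
$$

The $n\times n$ matrix $A[k]$ is upper triangular, with $(i,j)$ entry $\tau_k^{\,j-i}/(j-i)!$ for $j\ge i$, where $\tau_k>0$ is the sampling interval. The block $x_1$ collects the time deviations of the clocks, and $y$ measures them relative to clock $m$. Note that $\ker\overline V$ is spanned by $\mathbf 1_m$.

### B. Averaged Atomic Time

Let $\beta\in\mathbb R^m$ be a weight vector with $\beta^{\mathsf T}\mathbf 1_m=1$, and put $B:=I_n\otimes\beta^{\mathsf T}$. For a prediction $\hat x$, the prediction error, the ensemble prediction error, and the averaged atomic time are

$$
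\epsilon:=x-\hat x,\qquad \epsilon_{\rm ens}:=B\epsilon,\qquad {\rm TA}:=C\epsilon_{\rm ens}. \tag{3}
$$

Superscripts JST and CKF indicate the algorithm when needed.

### C. Generalized JST-algo

Given $\hat x[k]$, the algorithm forms $z:=F[k]\hat x[k]$ and $\tilde y:=(y[k+1]^{\mathsf T},0)^{\mathsf T}\in\mathbb R^m$. It then sets

$$
\hat x_1[k+1]=\tilde y+\mathbf 1_m\beta^{\mathsf T}(z_1-\tilde y),\qquad
\hat x_i[k+1]=z_i\quad(i\ge2). \tag{4}
$$

This is the algorithm in [5, Eqs. (25), (26)].

### D. CKF-algo

The filter in [5, Eqs. (18)–(20)] starts from $P_0=pI_{nm}$ with $p>0$, and is given by

$$
K_k=P_kH^{\mathsf T}\bigl(HP_kH^{\mathsf T}+\hat R\bigr)^{-1}, \tag{5}
$$

$$
P_{k+1}=F[k]\,(P_k-K_kHP_k)\,F[k]^{\mathsf T}+\hat W, \tag{6}
$$

$$
\hat x[k+1]=F[k]\hat x[k]+K_k\nu[k],\qquad \nu[k]:=y[k]-H\hat x[k]. \tag{7}
$$

The matrices $\hat R\ge0$ and $\hat W\ge0$ are guesses of the noise covariances and need not be the true ones. The inverses in (5) are assumed to exist, which is automatic if $\hat R>0$. All arithmetic is exact.

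## III. Main Results

### A. Averaged Atomic Time of the Generalized JST-algo

Both algorithms have the form $\hat x[k+1]=F[k]\hat x[k]+u[k]$ for some correction $u[k]$. Subtracting this from (1) gives

$$
\epsilon[k+1]=F[k]\epsilon[k]+v[k]-u[k]. \tag{8}
$$

Since $BF[k]=A[k]B$, it follows that

$$
\epsilon_{\rm ens}[k+1]=A[k]\epsilon_{\rm ens}[k]+Bv[k]-Bu[k]. \tag{9}
$$

An algorithm thus enters the averaged atomic time only through $Bu[k]$.

**Theorem 1** ([5, Theorem 1]). *For every $\beta$ with $\beta^{\mathsf T}\mathbf 1_m=1$, the generalized JST-algo satisfies*

$$
\epsilon_{\rm ens}[k+1]=A[k]\epsilon_{\rm ens}[k]+Bv[k]. \tag{10}
$$

*In particular, for a given initial guess, its averaged atomic time does not involve $w$.*

*Proof:* By (4), $u_1[k]=(I_m-\mathbf 1_m\beta^{\mathsf T})(\tilde y-z_1)$, and the other blocks of $u[k]$ vanish. Since $\beta^{\mathsf T}(I_m-\mathbf 1_m\beta^{\mathsf T})=0$, we have $Bu[k]=0$ in (9). ∎

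### B. Zero-Sum Property of the Kalman Gain

The corresponding fact for CKF-algo concerns the zero-sum subspace

$$
\mathcal Z:=\{x\in\mathbb R^{nm}:\ \mathbf 1_m^{\mathsf T}x_i=0\ \text{ for } i=1,\dots,n\}.
$$

**Lemma 1.** *If $\hat W=Q\otimes I_m$, then the columns of every $K_k$ lie in $\mathcal Z$, that is, $(I_n\otimes\mathbf 1_m^{\mathsf T})K_k=0$.*

*Proof:* A matrix of the form $M\otimes I_m$ takes linear combinations of blocks, so it preserves $\mathcal Z$. This covers $P_0$, $F[k]$, $F[k]^{\mathsf T}$, and $\hat W$. The columns of $H^{\mathsf T}$ lie in $\mathcal Z$ because $\overline V\mathbf 1_m=0$.

Suppose that $P_k$ preserves $\mathcal Z$. By (5), the columns of $K_k$ lie in $\mathcal Z$, so $K_kH$ preserves $\mathcal Z$ as well. Then (6) builds $P_{k+1}$ by sums and products from matrices preserving $\mathcal Z$. Hence $P_{k+1}$ preserves $\mathcal Z$, and the claim follows by induction. ∎

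### C. Equivalence of the Two Algorithms

The error formulas of [5] are expressed in terms of clock differences. To state them, let

$$
L:=I_n\otimes\overline V,\quad \epsilon_{\rm o}:=L\epsilon,\quad
F_{\rm o}[k]:=A[k]\otimes I_{m-1},\quad H_{\rm o}:=C\otimes I_{m-1}.
$$

Define $\hat K_k$ from $\hat P_0:=LP_0L^{\mathsf T}$ by

$$
\begin{aligned}
\hat K_k&=\hat P_kH_{\rm o}^{\mathsf T}\bigl(H_{\rm o}\hat P_kH_{\rm o}^{\mathsf T}+\hat R\bigr)^{-1},\\
\hat P_{k+1}&=F_{\rm o}[k]\,(\hat P_k-\hat K_kH_{\rm o}\hat P_k)\,F_{\rm o}[k]^{\mathsf T}+L\hat WL^{\mathsf T}.
\end{aligned} \tag{11}
$$

**Theorem 2** ([5, Theorem 2]). *Let $\hat W=Q\otimes I_m$ with $Q\ge0$. Fix the initial state $x[0]$ and an initial guess $\hat x[0]$ shared by both algorithms.*

*(i) The equality ${\rm TA}^{\rm JST}[k]={\rm TA}^{\rm CKF}[k]$ holds for $k=0,\dots,T$ and for all noise sequences if and only if $\beta=\frac1m\mathbf 1_m$. For any other $\beta$, it fails at $k=1$ for every $w[0]$ outside one affine hyperplane. It therefore fails with probability one if $w[0]$ has a density.*

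*(ii) For every $\beta$, the errors of CKF-algo satisfy*

$$
\epsilon_{\rm ens}[k+1]=A[k]\epsilon_{\rm ens}[k]+Bv[k]
-(I_n\otimes\beta^{\mathsf T}\overline V^\dagger)\hat K_k\bigl(H_{\rm o}\epsilon_{\rm o}[k]+w[k]\bigr), \tag{12}
$$

$$
\epsilon_{\rm o}[k+1]=(F_{\rm o}[k]-\hat K_kH_{\rm o})\epsilon_{\rm o}[k]-\hat K_kw[k]+Lv[k]. \tag{13}
$$

*Proof:* For CKF-algo, $u[k]=K_k\nu[k]$ with $\nu[k]=H\epsilon[k]+w[k]$.

(i) If $\beta=\frac1m\mathbf 1_m$, then $BK_k=0$ by Lemma 1. Both algorithms therefore obey (10) from the same initial value, and their averaged atomic times agree.

For general $\beta$, subtract (9) for CKF-algo from (10) at $k=0$. Using $CB=C\otimes\beta^{\mathsf T}$, $P_0=pI_{nm}$, and $CC^{\mathsf T}=1$, we obtain

$$
{\rm TA}^{\rm JST}[1]-{\rm TA}^{\rm CKF}[1]=CBK_0\nu[0]
=p\,(\overline V\beta)^{\mathsf T}\bigl(p\overline V\,\overline V^{\mathsf T}+\hat R\bigr)^{-1}\bigl(H\epsilon[0]+w[0]\bigr). \tag{14}
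$$

If the weights are not all equal, then $\overline V\beta\ne0$. So (14) is a nonconstant affine function of $w[0]$, and it vanishes only on a hyperplane.

(ii) We have $LF[k]=F_{\rm o}[k]L$ and $H=H_{\rm o}L$. Multiply (5) by $L$ on the left, and multiply (6) by $L$ on the left and $L^{\mathsf T}$ on the right. This shows that $LK_k$ and $LP_kL^{\mathsf T}$ satisfy (11), so $\hat K_k=LK_k$. Since $\nu[k]=H_{\rm o}\epsilon_{\rm o}[k]+w[k]$, multiplying (8) by $L$ gives (13).

Finally, $\overline V^\dagger\overline V=I_m-\frac1m\mathbf 1_m\mathbf 1_m^{\mathsf T}$ gives $\beta^{\mathsf T}=\beta^{\mathsf T}\overline V^\dagger\overline V+\frac1m\mathbf 1_m^{\mathsf T}$. By Lemma 1,

$$
BK_k=(I_n\otimes\beta^{\mathsf T}\overline V^\dagger)\,LK_k, \tag{15}
$$

and substituting this into (9) gives (12). ∎

**Remark 1.** The quantifier over the noise in (i) is implicit in [5], whose proof requires the coefficient of the innovation to vanish. Some such condition is unavoidable: with a perfect initial guess and no noise, both averaged atomic times are zero for every $\beta$.

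Observation noise, however, is not needed to separate the algorithms. Suppose that the weights are unequal, that $CQC^{\mathsf T}>0$, and that the vectors $v[0],w[0],v[1],w[1],\dots$ are independent and Gaussian. If $Hv[k-1]+w[k]$ has nonsingular covariance for some $1\le k<T$, then the averaged atomic times differ at $k+1$ with probability one.

To see this, note that $B\hat x^{\rm JST}$ does not depend on the measurements. By (7) and (15), the difference at $k+1$ equals $\beta^{\mathsf T}\overline V^\dagger HK_k\,y[k]$ plus a function of $y[0],\dots,y[k-1]$. Here $\beta^{\mathsf T}\overline V^\dagger\neq0$, since the weights are unequal. The identity

$$
P_j-K_jHP_j=(I-K_jH)P_j(I-K_jH)^{\mathsf T}+K_j\hat RK_j^{\mathsf T}
$$

gives $P_k\ge\hat W$ by induction. Hence $HP_kH^{\mathsf T}\ge(CQC^{\mathsf T})\overline V\,\overline V^{\mathsf T}>0$, and $HK_k$ is invertible. The coefficient of $y[k]$ is thus nonzero. Given the earlier measurements, $y[k]$ has a density, which proves the claim.

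**Remark 2.** The proofs of Lemma 1 and Theorem 2 are unchanged if $Q$ and $\hat R$ vary with $k$. Part (i) also holds for the usual one-step predictor, which has $F[k]K_k$ in place of $K_k$ in (7). Indeed, $F[k]$ preserves $\mathcal Z$, and $F[0]K_0=K_0$ because $A[0]C^{\mathsf T}=C^{\mathsf T}$.

## IV. Numerical Examples

The two examples below can be checked by hand. Neither is used in the proofs.

### A. Example 1: Equal and Unequal Weights

Take $m=3$, $n=2$, $p=1$, $\hat R=I_2$, $\hat x[0]=0$, and $y[0]=(8,0)^{\mathsf T}$. The first block row of $K_0$ is

$$
\frac18\begin{bmatrix}3&-1\\-1&3\\-2&-2\end{bmatrix},
$$

whose columns sum to zero. CKF-algo gives $\hat x_1[1]=(3,-1,-2)^{\mathsf T}$, while JST-algo gives $\beta^{\mathsf T}\hat x_1[1]=0$ for any $y[1]$. The difference ${\rm TA}^{\rm JST}[1]-{\rm TA}^{\rm CKF}[1]$ is therefore $3\beta_1-\beta_2-2\beta_3$. It is $0$ for equal weights and $3/4$ for $\beta=(\frac12,\frac14,\frac14)^{\mathsf T}$, in agreement with (14).

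### B. Example 2: Choice of the Induction Hypothesis

The quantity expanded in [5] is $U_k:=(I_n\otimes\mathbf 1_m^{\mathsf T})P_kH^{\mathsf T}$. The condition $U_k=0$ does not propagate by itself. Take $m=n=2$, $\tau_k=1$, $\hat W=Q\otimes I_2$, and $P_k=\operatorname{diag}(1,1,2,1)$. Then $U_k=0$, but one step of (6) gives $U_{k+1}=(1,1)^{\mathsf T}$. This $P_k$ does not preserve $\mathcal Z$, so it cannot arise from $P_0=pI_4$. The stronger hypothesis used in Lemma 1 is what lets the induction close in one step.

## V. Conclusion

We gave a short proof of the equivalence theorem of Yan et al. for a Kalman filter with $\hat W=Q\otimes I_m$ and $P_0=pI_{nm}$ that shares its initial guess with the generalized JST-algo. The corrections of JST-algo leave the weighted mean of the predictions unchanged, and those of CKF-algo leave the arithmetic mean unchanged. The two time scales therefore agree for equal weights. For any other weights, they differ after one step unless the first measurement lies on a particular hyperplane.
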